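\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Err}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{Multiple-Function Approximated Coded Computing:\\ Concatenated Masks and Near-Optimal Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In single-round coded computing of $L$ functions on $K$ data blocks, each of $N$ workers evaluates the functions on one encoded share and returns one linear combination of the results, and $s$ workers may straggle. Borah et al.\ form this combination with Berrut masks and bound the error by derivative sums whose growth they leave open. We determine that growth and find that their bound contains a term of order $K^4(s+1)^3/N$. We then keep their encoder and Chebyshev evaluation points, and replace the masks and the decoder. Suppose that the target functions composed with the encoder have continuous $r$-th derivatives bounded by $A_r$, where $r\ge2$. We prove the existence of masks with error $O(A_r((L+s)\Gamma/N)^r)$ for every $K$ and every assignment of blocks to functions, provided that $(L+s)\Gamma/N$ is below a constant. The factor $\Gamma$ is at most polylogarithmic in $\min\{L,s+1\}$, and it is bounded when $L$ and $s+1$ are polynomially separated. For cyclic assignments with enough blocks per function, no masks, evaluation points and decoder have worst-case error below the order $A_r((L+s)/N)^r$. For such assignments we also determine, to the same accuracy, the effect of limiting the number of function evaluations per worker. Finally, if $K\le N^{1-\eps}$ and $s/N$ is small, the optimal worst-case error at the Chebyshev points has order $A_r((s+1)/N)^r$, whatever $L$ is.
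\end{abstract}

\section{Introduction}

Coded computing adds redundancy to distributed tasks so that a master need not wait for slow workers, known as stragglers. Lagrange coded computing~\cite{lcc} does this exactly for polynomials, and Berrut approximated coded computing (BACC)~\cite{bacc} does it approximately for general functions. With $N$ workers and $s$ stragglers, the error bound of~\cite{bacc} is $O((s+1)^3/N)$. Later decoders give mean squared error $O((s+1)^3/N^3)$ by smoothing splines~\cite{letcc,gcc}, and uniform error $O((s+1)^5/N^2)$ by cubic splines when four derivatives exist~\cite{bscc}. These results concern one target function.

When $L$ functions are to be applied to different groups among $K$ data blocks, each worker can return a weighted sum of all $L$ evaluations. The weights are called masks. Kim, Kruglik and Kiah~\cite{kkk} used this idea for polynomials over finite fields. Borah, Kim, Harshan, Kruglik and Kiah~\cite{src} carried it over to BACC, with sums of Berrut basis functions as masks. Their Theorem~2 is, to our knowledge, the best available guarantee for this problem. It involves the derivatives of the masks on the whole interval, which they estimate only at the encoding points. It comes with no lower bound, so it does not show whether mixing the functions is better than giving each worker a single function.

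We show that, with suitable masks, the costs of $L$ functions and $s$ stragglers essentially add, whereas without mixing they multiply. As in~\cite{src}, errors are measured against a bound $A_r$ on the $r$-th derivatives of the target functions along the encoding curve, and we take $r\ge2$. We make three contributions. (i)~We determine the global growth of the derivative sums in~\cite{src}, which shows that the bound there contains a term of order $A_0K^4(s+1)^3/N$ (see Section~\ref{sec:old}). (ii)~With the same shares and the same communication, we obtain error $O(A_r((L+s)\Gamma/N)^r)$ when $(L+s)\Gamma/N$ is small, where $\Gamma$ is at most polylogarithmic. This improves to $O(A_r((s+1)/N)^r)$ when $K\le N^{1-\eps}$ and $s/N$ is small (see Sections~\ref{sec:construction} and~\ref{sec:new}). (iii)~We prove lower bounds for all masks and decoders. At the Chebyshev points they match the second rate up to constants. For cyclic assignments with enough blocks per function they match the first rate up to $\Gamma^r$, and they show that one function per worker forces error of order $A_r(L(s+1)/N)^r$ when $L(s+1)\le N$ (see Section~\ref{sec:lower}).

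Several ingredients are borrowed. Concatenation of codes is due to Forney~\cite{forney}. The stability of Gaussian matrices under row erasures was established by Fickus and Mixon~\cite{fm} and Wang~\cite{wang}, and our Lemma~\ref{lem:gauss} is a variant for vector-valued polynomials. Random mixing of signals before sampling is used in compressive multiplexing~\cite{ar}. Our lower bound combines the indistinguishability argument of optimal recovery~\cite{mr} with the load count of gradient coding~\cite{gc}. The new step is a concatenation over rapidly shrinking intervals, which controls the interference between functions in the maximum norm.

\section{System Model and Problem Formulation}

We use the setting of~\cite{src}. The master holds real matrices $\mathbf X_1,\dots,\mathbf X_K$ of a common size, with at least two entries each. Nonempty groups $G_1,\dots,G_L$, $L\ge2$, partition $[K]=\{1,\dots,K\}$, and the master wants $\psi_\ell(\mathbf X_j)$ for all $\ell\in[L]$ and $j\in G_\ell$. At most $s$ of the $N$ workers fail to respond, where $1\le s<N-3$. We write $\sigma\triangleq s+1$. Outputs are taken to be scalars, since matrix outputs can be treated entry by entry.

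\subsubsection{Encoding}
The encoding points are $\alpha_j=\cos\frac{(2j-1)\pi}{2K}$, and the encoder is
\[
\mathbf u(z)=\sum_{j=1}^K\phi_j(z)\mathbf X_j,\qquad
\phi_j(z)=\frac{(-1)^j/(z-\alpha_j)}{\sum_{i=1}^K(-1)^i/(z-\alpha_i)} .
\]
Put $F_\ell=\psi_\ell\circ\mathbf u$, so that the desired values are $F_\ell(\alpha_j)$ for $j\in G_\ell$. We fix an integer $r\ge2$, assume $F_\ell\in C^r([-1,1])$, and set
\[
A_q\triangleq\max_{\ell\in[L]}\|F_\ell^{(q)}\|_\infty,\qquad 0\le q\le r .
\]
The hypothesis of~\cite{src} is the case $r=2$.

\subsubsection{Distribution of Shares and Joint Computation}
Worker $i$ receives $\mathbf u(\beta_i)$, where $\beta_i\in[-1,1]$, and returns
\begin{equation}\label{eq:response}
y_i=\sum_{\ell=1}^L Q_{i\ell}F_\ell(\beta_i).
\end{equation}
The evaluation points $\beta_i$ and the real masks $Q_{i\ell}$ are fixed before the data, the functions and the stragglers are known. Unless stated otherwise, we use the Chebyshev points $\beta_i=\cos\frac{(i-1)\pi}{N-1}$. The \emph{load} is the largest number of nonzero masks at one worker, that is, the number of functions it must evaluate. We require the load to be at most a given $d\in[L]$. The choice $d=L$ imposes no restriction.

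\subsubsection{Reconstruction}
A decoder forms estimates $\widehat Y_j$ from the available responses. It has no other access to the $\psi_\ell$. Let $\Err$ be the maximum of $|\widehat Y_j-\psi_\ell(\mathbf X_j)|$ over all $\ell$, all $j\in G_\ell$ and all sets of at most $s$ stragglers. The \emph{worst-case error} $\Err^*$ of a scheme is the supremum of $\Err$ over all data and functions with $A_r\le1$. Our question is: \emph{how small can the masks and the decoder make this error?}

Throughout, $c$ and $C$ denote positive constants that depend only on $r$ and may change between occurrences. Constants with a subscript $\eps$ may also depend on $\eps$.

\section{Distributed Computing Schemes for Multiple Functions}

We describe two baselines and then our construction. Table~\ref{tab:compare} compares them.

\subsection{Naive Approach}
With load one, every worker evaluates a single function. To protect $L$ functions on an interval, that interval must then hold $\sigma$ workers for each function. This suggests a resolution of $L\sigma/N$, which Corollaries~\ref{cor:all} and~\ref{cor:lower} confirm.

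\subsection{Berrut-Mask Construction}
Borah et al.~\cite{src} take $Q_{i\ell}=\sum_{j\in G_\ell}\phi_j(\beta_i)$. The responses are then samples of the single function $h_B=\sum_\ell F_\ell\sum_{j\in G_\ell}\phi_j$, which takes the desired values at the encoding points. The master approximates $h_B$ by its Berrut interpolant $\widehat h_B$. Because the masks are part of the function being approximated, their derivatives enter the error bound.

\begin{table}[t]
\centering
\caption{Single-round schemes for $r=2$. Bounds are up to constants and hold under the conditions in Section~\ref{sec:analysis}.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Evaluation points & Load at most & Error bound\\ \hline
Berrut masks~\cite{src} & Chebyshev & $L$ & $(\sigma^3/N)(A_2\Lambda_K^{(0)}+A_1K^2+A_0K^4)$\\
One function per worker & Chebyshev & $1$ & $A_2(L\sigma/N)^2$\\
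Proposed & Chebyshev & $\min\{L,\sigma\}$ & $A_2((L+\sigma)\Gamma/N)^2$\\
Proposed, $K\le N^{1-\eps}$ & Chebyshev & $\min\{L,\sigma\}$ & $A_2(\sigma/N)^2$\\
Proposed & Repeated & $\min\{L,\sigma\}$ & $A_2((L+\sigma)/N)^2$\\ \hline
\end{tabular}
\end{table}

\subsection{Proposed Construction}\label{sec:construction}
Our decoder treats the masks as known coefficients and solves for the $F_\ell$, so the masks need not be smooth. The difficulty is that no two workers share an evaluation point. The Taylor remainders of all the mixed functions therefore leak into each estimate. If $k$ functions are mixed in one step, our bound on this leakage carries a factor $\sqrt k$. We avoid this factor by mixing in stages, with the large mixtures confined to short intervals.

A \emph{run} is a set $U=\{a+1,\dots,b\}$ of consecutive workers. Its interval is $I_U=[\cos(b\pi/N),\cos(a\pi/N)]$. This interval contains $\beta_i$ for all $i\in U$ and has length $|I_U|\le\pi|U|/N$. The \emph{anchor} of $U$ is $z_U=\beta_{a+1}$.

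The construction has two integer parameters, $M\le N$ and $\lambda\in[L]$. Define
\begin{equation}\label{eq:W}
k\triangleq\min\{\lambda,\sigma,d\},\qquad
W(\lambda)\triangleq\frac{\lambda\sigma}{k}=\max\Big\{\lambda,\ \sigma,\ \frac{\lambda\sigma}{d}\Big\}.
\end{equation}

\subsubsection{Cells and Teams}
Cut $[N]$ into runs of at least $M$ and fewer than $2M$ workers, called \emph{cells}. A cell $U$ serves a list of at most $\lambda$ functions. The list must include every $F_\ell$ whose group has an encoding point in $I_U$. Divide it into $g=\lceil\lambda/k\rceil$ \emph{batches} of at most $k$ functions.

Cut the cell into $m=(2r+1)\lceil\sigma/k\rceil$ runs whose sizes differ by at most one, called \emph{segments}. In each segment choose $g$ disjoint runs of $n_*$ workers, called \emph{teams}, one for each batch. The size $n_*$ is defined next. Workers outside the teams have zero masks.

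\subsubsection{Masks Within a Team}
Let $\kappa\ge4r$ be the integer constant fixed in Appendix~\ref{app:upper}, and put
\[
R=\lceil 2W(\lambda)/k\rceil,\qquad \bar P_0=1,\qquad \bar P_j=\kappa^jR^{(2r-1)^{j-1}}\quad(j\ge1).
\]
Let $J\ge1$ be the least index with $\bar P_J\ge k$. Set
\[
B_j=\bar P_j/\bar P_{j-1}\quad(j<J),\qquad B_J=\max\{4r,\lceil k/\bar P_{J-1}\rceil\},\qquad
P_j=B_1\cdots B_j,\qquad n_*=(r+2)^JP_J,
\]
with $P_0=1$. Organize a team as a tree. The root, at depth $0$, is the whole team. A run $V$ at depth $j-1$ is cut into $(r+2)B_j$ equal runs $V_1,V_2,\dots$, its children. The leaves, at depth $J$, are single workers. Each run $V$ at depth $j-1<J$ is given a $(r+2)B_j\times B_j$ matrix $H^V$ from Lemma~\ref{lem:gauss}.

Pad the batch with zero functions to $P_J$ functions, and arrange them as an array $f^{\rm root}_{a_1,\dots,a_J}$ with $a_j\in[B_j]$. Pass the array down the tree by the rule
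\begin{equation}\label{eq:down}
f^{V_b}_{a_{j+1},\dots,a_J}=\sum_{a=1}^{B_j}H^V_{b,a}\,f^V_{a,a_{j+1},\dots,a_J}.
\end{equation}
The leaf $\{i\}$ receives one linear combination of the functions in the batch, and worker $i$ returns its value at $\beta_i$. This response has the form~\eqref{eq:response}, with load at most $k\le d$.

\subsubsection{Reconstruction}
A leaf is \emph{dead} if its worker straggles. A run at depth $j-1<J$ is dead if at least $B_j$ of its children are dead. All other runs are \emph{alive}. Working upward, the master estimates the array of each live run at its anchor. At a leaf, the estimate is the response.

Let $V$ be a live run at depth $j-1$, and fix $(a_{j+1},\dots,a_J)$. Let $S$ index the live children of $V$, and let $v_b$ be the estimate of~\eqref{eq:down} at $z_{V_b}$. The master finds the $\mathbb R^{B_j}$-valued polynomial $p$ of degree less than $r$ that minimizes
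\begin{equation}\label{eq:ls}
\sum_{b\in S}\big(v_b-\langle H^V_b,p(z_{V_b})\rangle\big)^2,
\end{equation}
where $H_b^V$ is row $b$ of $H^V$. It uses $p(z_V)$ to estimate $(f^V_{a,a_{j+1},\dots,a_J}(z_V))_{a\in[B_j]}$.

Finally, for each cell $U$ and each batch, the master picks $r$ teams that have fewer than $k$ stragglers each, spaced as in Lemma~\ref{lem:spread}. For every $F_\ell$ in the batch, it interpolates the $r$ root estimates by a polynomial $\widehat F_{\ell,U}$ of degree less than $r$. For $j\in G_\ell$ it outputs $\widehat Y_j=\widehat F_{\ell,U}(\alpha_j)$, where $U$ is a cell with $\alpha_j\in I_U$. For a given straggler set, this decoder is linear.

\section{Theoretical Analysis}\label{sec:analysis}

We first evaluate the bound of~\cite{src}, and then give our upper and lower bounds. The lemma and the theorems of this section are proved in the appendices.

\subsection{Error Bound of the Berrut-Mask Construction}\label{sec:old}
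Let $\Lambda_K^{(q)}=\max_{z\in[-1,1]}\sum_j|\phi_j^{(q)}(z)|$. For groups of equal size and even $N-s$, Theorem~2 of~\cite{src} states that
\begin{equation}\label{eq:src}
\|\widehat h_B-h_B\|_\infty\le
2\Big(1+\frac{\sigma(\sigma+2)\pi^2}{4}\Big)\sin\Big(\frac{\sigma\pi}{2(N-1)}\Big)
\big[A_2\Lambda_K^{(0)}+2A_1\Lambda_K^{(1)}+A_0\Lambda_K^{(2)}\big].
\end{equation}
For odd $N-s$, the bracket also contains $A_1\Lambda_K^{(0)}+A_0\Lambda_K^{(1)}$. Lemma~1 of~\cite{src} bounds the derivative sums at the encoding points. We extend those bounds to the whole interval and show that they are sharp.

\begin{lemma}\label{lem:markov}
For $K\ge3$ and $q=1,2$, we have $cK^{2q}\le\Lambda_K^{(q)}\le CK^{2q}$. Moreover, $1\le\Lambda_K^{(0)}\le C\ln K$.
\end{lemma}

Logarithmic bounds on the Lebesgue constant of Berrut's interpolant are known~\cite{bos}, and the last assertion is included for completeness. By the lemma, for $K\ge3$ and either parity, the right side of~\eqref{eq:src} has exact order
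\begin{equation}\label{eq:srcorder}
\frac{\sigma^3}{N}\big(A_2\Lambda_K^{(0)}+A_1K^2+A_0K^4\big).
\end{equation}

\subsection{Approximation Error of the Proposed Construction}\label{sec:new}
With $k$ and $W=W(\lambda)$ as in~\eqref{eq:W}, define
\[
\Gamma(\lambda)\triangleq\Big(1+\frac{\ln k}{\ln(2W/k)}\Big)^{\gamma},\qquad
\gamma\triangleq\frac{\ln(r+2)}{\ln(2r-1)} .
\]
We have $\gamma<1.27$ for $r=2$ and $\gamma\le1$ for $r\ge3$. For $0<\eps\le1$,
\begin{equation}\label{eq:Gamma}
\Gamma(\lambda)\le(\log_2 2k)^\gamma\ \text{ always},\qquad
\Gamma(\lambda)\le(3/\eps)^\gamma\ \text{ if }k\le3W^{1-\eps}.
\end{equation}
Indeed, $x=\ln(2W/k)$ is at least $\ln2$, which gives the first bound. Under the second hypothesis, $\eps\ln W\le x+\ln\frac32\le2x$, so $\Gamma(\lambda)^{1/\gamma}=\ln(2W)/x\le3/\eps$.

\begin{theorem}\label{thm:upper}
There is a constant $C_0\ge1$, depending only on $r$, with the following property. Suppose that
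\[
C_0\,W(\lambda)\,\Gamma(\lambda)\le M\le N,
\]
and that the interval of each cell contains encoding points of at most $\lambda$ groups. Then the proposed construction is well defined at the Chebyshev points and has load at most $\min\{\lambda,\sigma,d\}$. For every set of at most $s$ stragglers, every cell $U$ and every function $F_\ell$ that it serves,
\[
\max_{z\in I_U}|\widehat F_{\ell,U}(z)-F_\ell(z)|\le CA_r\,(M/N)^r .
\]
In particular, $\Err\le CA_r(M/N)^r$.
\end{theorem}

If the evaluation points may be moved and repeated, the leakage disappears and a simpler team suffices.

\begin{theorem}\label{thm:free}
If the evaluation points may be chosen freely in $[-1,1]$, with repetitions, then a variant of the construction satisfies Theorem~\ref{thm:upper} with $\Gamma(\lambda)$ replaced by $1$.
\end{theorem}

\begin{corollary}\label{cor:all}
Let $K$ and the partition be arbitrary, and put $W=W(L)=\max\{L,\sigma,L\sigma/d\}$ and $\Gamma=\Gamma(L)$. If $C_0W\Gamma\le N$, there is a scheme at the Chebyshev points with load at most $d$ and
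\[
\Err\le CA_r\,(W\Gamma/N)^r .
\]
If $C_0W\le N$, there is a scheme with repeated points, load at most $d$ and $\Err\le CA_r(W/N)^r$. Both schemes recover every $F_\ell$ on all of $[-1,1]$ to the stated accuracy.
\end{corollary}
\begin{proof}
Let every cell serve all $L$ functions, and take $M=\lceil C_0W\Gamma\rceil$ or $M=\lceil C_0W\rceil$, respectively.
\end{proof}

When each cell meets few groups, the factor involving $L$ disappears. We call the partition \emph{consecutive} if $G_1$ consists of the first $K/L$ indices, $G_2$ of the next $K/L$, and so on. This is the partition used in the experiments of~\cite{src}.

\begin{corollary}\label{cor:few}
Let $0<\eps<1$ and $d=L$. Suppose that $K\le N^{1-\eps}$, or that the partition is consecutive and $L\le N^{1-\eps}$. If $\sigma\le c_\eps N$, there is a scheme at the Chebyshev points with
\[
\Err\le C_\eps A_r\,(\sigma/N)^r .
\]
\end{corollary}
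\begin{proof}
Put $D=\lceil3C_0(6/\eps)^\gamma\rceil$ and $M=D\sigma$. Choose $c_\eps$ so small that $2\le\sigma\le c_\eps N$ forces $M\le N$ and $2D\le N^{\eps/2}$. Let $L'=K$ in the first case and $L'=L$ in the second. In the variable $\arccos z$, a cell has length less than $2\pi M/N$. The number of groups that it meets is therefore at most
\[
2+2ML'/N\le2+\sigma N^{-\eps/2}\le3\sigma^{1-\eps/2}.
\]
Take $\lambda=\min\{L,\lfloor3\sigma^{1-\eps/2}\rfloor\}$. Then $\sigma\le W(\lambda)\le3\sigma$ and $k\le3W(\lambda)^{1-\eps/2}$. By~\eqref{eq:Gamma}, $\Gamma(\lambda)\le(6/\eps)^\gamma$, so Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{Lower Bounds for All Masks and Decoders}\label{sec:lower}
Theorem~\ref{thm:upper} says that about $W(\lambda)\Gamma(\lambda)$ workers suffice to serve $\lambda$ functions on an interval. The next theorem shows that $W(\lambda)$ workers are needed.

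\begin{theorem}\label{thm:lower}
Consider any evaluation points in $[-1,1]$, any masks of load at most $d$, and any decoder, linear or not. Let $I\subseteq[-1,1]$ be an interval of length $h\le1$ that contains encoding points of $\lambda\ge1$ groups. Suppose that fewer than $W(\lambda)$ workers have their evaluation point in the concentric open interval of length $3h$. Then $\Err^*\ge ch^r$. This remains true if $A_0,\dots,A_{r-1}$ are also required to be at most $1$.
\end{theorem}

We call the partition \emph{cyclic} if $G_\ell=\{j\in[K]:j\equiv\ell\pmod L\}$.

\begin{corollary}\label{cor:lower}
(a) For every partition, every scheme at the Chebyshev points has $\Err^*\ge c(\sigma/N)^r$.

(b) Let $W=\max\{L,\sigma,L\sigma/d\}\le N$, and let the partition be cyclic with $K/L\ge13N/W$. Then every scheme of load at most $d$, with any evaluation points in $[-1,1]$, has $\Err^*\ge c(W/N)^r$.
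\end{corollary}
\begin{proof}
(a) Since $K\ge2$, some encoding point has absolute value at most $1/\sqrt2$. Center $I$ there and take $h=s/(10N)$. The tripled interval lies in $[-0.86,0.86]$, where the Chebyshev points are more than $1.5/N$ apart. It therefore contains fewer than $1+s/5\le\sigma$ of them. Apply Theorem~\ref{thm:lower}, using $W(\lambda)\ge\sigma$ and $h\ge\sigma/(20N)$.

(b) Take $h=W/(4N)$. There are $\lfloor2/(3h)\rfloor\ge1/(3h)$ disjoint open intervals of length $3h$ in $[-1,1]$. One of them holds the evaluation points of at most $3hN<W$ workers. Let $I$ be its closed middle third. In the variable $\arccos z$, the length of $I$ is at least $h>L\pi/K$. So $I$ contains $L$ consecutive encoding points, one from each group. Apply Theorem~\ref{thm:lower} with $\lambda=L$.
\end{proof}

\subsection{Theoretical Comparison of the Constructions}
By Corollary~\ref{cor:lower}(a), the order in Corollary~\ref{cor:few} is optimal at the Chebyshev points. In the setting of Corollary~\ref{cor:lower}(b), with $C_0W\le N$, the least worst-case error over all evaluation points, masks and decoders is
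\[
\Theta\bigg(\Big(\frac{L+\sigma+L\sigma/d}{N}\Big)^{r}\bigg).
\]
If $C_0W\Gamma\le N$, the Chebyshev points attain this order up to $\Gamma^r$. By~\eqref{eq:Gamma}, they attain it up to $C_\eps$ when $\min\{L,\sigma,d\}\le W^{1-\eps}$.

Now let $r=2$. The bound~\eqref{eq:srcorder} is smaller than $A_0$, the guarantee obtained by outputting zero, only if $K^4\sigma^3=O(N)$. Throughout that range, for large $N$, Corollary~\ref{cor:few} applies with $\eps=1/2$ and gives $O(A_2\sigma^2/N^2)$. This is smaller than the $A_2$ term of~\eqref{eq:srcorder} by a factor of order at least $\sigma N$, and the terms $A_1K^2$ and $A_0K^4$ are absent. Corollary~\ref{cor:all} also covers arbitrarily large $K$. This includes $K\sigma>N$, where there are too few workers to replicate every block $\sigma$ times.

The single-function bounds of~\cite{letcc,gcc,bscc} do not give these results. Applied to $h_B$, they involve derivatives of the masks. Applied to the common shares with one function per worker, they are subject to Corollary~\ref{cor:lower}(b) with $d=1$. For example, let $L=\sigma=\sqrt N$, with a cyclic partition and $K\ge13L$. Every scheme of load one then has $\Err^*\ge c$, whereas the proposed construction with $d=L$ has $\Err^*=O(N^{-1}\log^{2\gamma}N)$.

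As in~\cite{src}, the quantity $A_r$ depends on the data through $\mathbf u$ and may grow with $K$. For blocks of fixed size with bounded entries, and target functions with uniformly bounded first and second derivatives, Lemma~\ref{lem:markov} and the chain rule give $A_2=O(K^4)$. Our optimality statements concern responses of the form~\eqref{eq:response} and a given bound on $A_r$.

\section{Summary and Future Directions}
We replaced the Berrut masks of~\cite{src} by concatenated masks. For a given $A_r$, and up to a polylogarithmic factor, the resulting error bound depends on the sum of the numbers of functions and stragglers. For cyclic partitions with enough blocks, this sum cannot be improved. Two questions remain open. We do not know whether $\Gamma$ is necessary at the Chebyshev points when $L$ and $s$ are comparable. Also, the matrices $H^V$ come from a probabilistic argument, and we give no efficient way to certify them. The constants are not optimized, and we report no experiments.

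\appendices

\section{Proof of Lemma~\ref{lem:markov}}
The function $\phi_1$ takes the values $1,0,0$ at $\alpha_1,\alpha_2,\alpha_3$, and these points lie in an interval of length at most $CK^{-2}$. The mean value theorem for divided differences gives $\|\phi_1^{(q)}\|_\infty\ge cK^{2q}$ for $q=1,2$. Also $\Lambda_K^{(0)}\ge1$, because $\sum_j\phi_j=1$.

For the upper bounds, fix $z\in[-1,1]$ and let $\alpha_j$ be a nearest encoding point. Put $\mu=\min\{j,K+1-j\}$ and
\[
g_j(x)=1,\qquad g_i(x)=\frac{x-\alpha_j}{x-\alpha_i}\quad(i\ne j),\qquad D(x)=\sum_i(-1)^{i-j}g_i(x).
\]
Then $\phi_i=(-1)^{i-j}g_i/D$.

We first show that $D(z)\ge1/2$, by the usual grouping of alternating terms~\cite{berrut,fh}. We may assume $z\ne\alpha_j$. On each side of $z$, the terms of $D(z)$ alternate in sign, decrease in size, and begin with a positive term. Let $\alpha_{j'}$ be the neighbor of $\alpha_j$ on the side away from $z$. If there is none, then $D(z)\ge1$. Otherwise
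\[
D(z)\ge1-g_{j'}(z)=\frac{|\alpha_j-\alpha_{j'}|}{|z-\alpha_j|+|\alpha_j-\alpha_{j'}|}.
\]
The gaps are $\alpha_i-\alpha_{i+1}=2\sin\frac{i\pi}{K}\sin\frac{\pi}{2K}$. Adjacent gaps thus have ratio at most $2$, and $1-\alpha_1\le\alpha_1-\alpha_2$, with the same inequality at the other end. Hence $|z-\alpha_j|\le|\alpha_j-\alpha_{j'}|$, and $D(z)\ge1/2$. The gap formula also gives $|z-\alpha_j|\le C\mu/K^2$.

Next, as in the proof of~\cite[Lemma~1]{src}, we use $\sin x\ge\frac2\pi\min\{x,\pi-x\}$ to get
\[
|\alpha_i-\alpha_j|=2\sin\frac{(i+j-1)\pi}{2K}\,\sin\frac{|i-j|\pi}{2K}\ge\frac{2|i-j|\max\{|i-j|,\mu\}}{K^2}.
\]
Therefore $\Sigma\triangleq\sum_{i\ne j}|\alpha_i-\alpha_j|^{-1}\le CK^2\ln(2\mu)/\mu$. Since $\alpha_j$ is nearest to $z$, we have $|z-\alpha_i|\ge|\alpha_i-\alpha_j|/2$. It follows that
\[
\sum_i|g_i(z)|\le1+2|z-\alpha_j|\Sigma\le C\ln(2\mu),\qquad
\sum_i|g_i^{(q)}(z)|=\sum_{i\ne j}\frac{q!\,|\alpha_i-\alpha_j|}{|z-\alpha_i|^{q+1}}\le C\Sigma^q\quad(q=1,2).
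\]
Together with $D(z)\ge1/2$, this gives $|(1/D)^{(q)}(z)|\le C\Sigma^q$ for $q=0,1,2$. By the product rule,
\[
\sum_i|\phi_i^{(q)}(z)|\le C\ln(2\mu)\,\Sigma^q\le CK^{2q}\,\frac{\ln^{q+1}(2\mu)}{\mu^q}.
\]
The last expression is $O(K^{2q})$ for $q=1,2$ and $O(\ln K)$ for $q=0$.\qed

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:free}}\label{app:upper}
We first choose interpolation points. We then analyze one level of the tree, a whole team, and finally a cell.

\begin{lemma}\label{lem:spread}
Let $0<\eta\le1$. Cut a run $U$ into consecutive runs $V_1,\dots,V_n$ of at least $|U|/(2n)$ workers each, and let $z_b\in I_{V_b}$. Let $T\subseteq[n]$ satisfy $|T|\ge\max\{2r,\eta n\}$. Put $t=\lfloor|T|/r\rfloor$, and select the elements of $T$ of ranks $t,2t,\dots,rt$. The corresponding $r$ points $z_b$ are distinct, and their Lagrange basis polynomials are bounded on $I_U$ by a constant depending only on $r$ and $\eta$.
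\end{lemma}
\begin{proof}
Since $t\ge2$, at least $t-1\ge|T|/(3r)$ runs lie between any two selected runs. They contain at least $\delta|U|$ workers, where $\delta=\eta/(6r)$.

Write $I_U=[\cos\theta_2,\cos\theta_1]$, and let $\mu$ be the maximum of $\sin$ on $[\theta_1,\theta_2]$. On this interval, concavity gives
\[
\sin\theta\ge\mu\,\frac{\min\{\theta-\theta_1,\theta_2-\theta\}}{\theta_2-\theta_1}.
\]
The integral of $\sin$ over any subinterval of relative length $\delta$ is therefore at least $\mu(\theta_2-\theta_1)\delta^2/4\ge|I_U|\delta^2/4$. So the selected points are at least $|I_U|\delta^2/4$ apart, and each basis polynomial is bounded by $(4/\delta^2)^{r-1}$ on $I_U$.
\end{proof}

\begin{lemma}\label{lem:gauss}
There is a constant $C_1\ge1$, depending only on $r$, with the following property. Let $B\ge4r$, and cut a run $V$ into $n=(r+2)B$ equal runs with anchors $z_1,\dots,z_n$. Then there is a matrix $H\in\mathbb R^{n\times B}$, with rows $H_b$, such that the following hold.

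(i) $\|H_b\|_1\le C_1B$ for every $b$.

(ii) Let $S\subseteq[n]$ with $|S|\ge n-B$. Let $f\in C^r(I_V;\mathbb R^B)$, with every component of $f^{(r)}$ bounded by $A$. Suppose that $|v_b-\langle H_b,f(z_b)\rangle|\le\nu$ for $b\in S$. Then $\sum_{b\in S}(v_b-\langle H_b,p(z_b)\rangle)^2$ has a unique minimizer $\widehat p$ among $\mathbb R^B$-valued polynomials of degree less than $r$, and
\[
\max_{z\in I_V}\|\widehat p(z)-f(z)\|_2\le C_1\big(\sqrt B\,A\,|I_V|^r+\nu\big).
\]
\end{lemma}
\begin{proof}
For an $\mathbb R^B$-valued function $p$, write $\|p\|=\max_{z\in I_V}\|p(z)\|_2$ and $\mathcal H_Sp=(\langle H_b,p(z_b)\rangle)_{b\in S}$. Let $\mathcal P$ be the space of $\mathbb R^B$-valued polynomials of degree less than $r$. It has dimension $rB$.

\emph{Step 1: upper bounds.} Draw $H$ with independent standard Gaussian entries. Its operator norm satisfies $\mathbb E\|H\|_{\rm op}\le\sqrt n+\sqrt B$~\cite[Theorem~5.32]{ver}. By Markov's inequality, with probability at least $3/4$,
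\begin{equation}\label{eq:op}
\|H\|_{\rm op}\le8\sqrt n .
\end{equation}
This implies (i), since $\|H_b\|_1\le\sqrt B\,\|H\|_{\rm op}$.

By Lemma~\ref{lem:spread} with $T=[n]$, each $p\in\mathcal P$ can be written as $p(z)=\sum_{q=1}^rl_q(z)p(w_q)$, with $w_q\in I_V$ and $|l_q|\le C$ on $I_V$. Under~\eqref{eq:op} we therefore have, for every $S$,
\begin{equation}\label{eq:up}
\|\mathcal H_Sp\|_2\le C\sum_{q=1}^r\|Hp(w_q)\|_2\le D\sqrt B\,\|p\|,
\end{equation}
where $D\ge1$ depends only on $r$.

\emph{Step 2: a lower bound that survives erasures.} Fix $p\in\mathcal P$ with $\|p\|=1$. Apply Lemma~\ref{lem:spread} with $\eta=1/(2r+4)$. By Lagrange's formula, every set of at least $B/2\ge2r$ indices contains an index $b$ with $\|p(z_b)\|_2\ge c_0$, where $c_0\in(0,1]$ depends only on $r$. Hence fewer than $B/2$ indices violate this inequality.

Fix $S$ with $|S|\ge(r+1)B$. The entries of $\mathcal H_Sp$ are independent centered Gaussians, and at least $(r+\frac12)B$ of them have variance at least $c_0^2$. For $0<\tau\le c_0$, each such entry $\xi$ satisfies
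\[
\mathbb E\,e^{-\xi^2/\tau^2}=(1+2\operatorname{Var}(\xi)/\tau^2)^{-1/2}\le\tau/c_0 .
\]
Markov's inequality then gives
\[
\mathbb P\big(\|\mathcal H_Sp\|_2\le\tau\sqrt B\big)\le e^B(\tau/c_0)^{(r+1/2)B}.
\]
By volume comparison, the unit sphere of $\mathcal P$ has a $\tau/(2D)$-net of at most $(1+4D/\tau)^{rB}\le(5D/\tau)^{rB}$ points. There are at most $2^n$ sets $S$. The probability that the displayed event occurs for some net point and some $S$ is thus at most
\[
\Big(2^{r+2}e\,(5D)^rc_0^{-r-1/2}\sqrt\tau\Big)^B .
\]
Choose $\tau$, depending only on $r$, so that the quantity in parentheses is at most $1/4$. With probability at least $1/2$, none of these events occurs and~\eqref{eq:op} holds. Fix such an $H$. Approximating a unit vector of $\mathcal P$ by a net point and using~\eqref{eq:up}, we obtain
\begin{equation}\label{eq:low}
\|\mathcal H_Sp\|_2\ge\tfrac12\tau\sqrt B\,\|p\|\qquad\text{for all }p\in\mathcal P\text{ and }|S|\ge n-B .
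\end{equation}

\emph{Step 3: least squares.} Uniqueness of $\widehat p$ follows from~\eqref{eq:low}. Let $p_0\in\mathcal P$ be the Taylor polynomial of $f$ at the left endpoint of $I_V$. For $z\in I_V$,
\[
f(z)-p_0(z)=\int_{I_V}\omega(z,t)f^{(r)}(t)\,dt,\qquad
0\le\omega(z,t)=\frac{(z-t)_+^{r-1}}{(r-1)!}\le|I_V|^{r-1}.
\]
Since $\|f^{(r)}(t)\|_2\le\sqrt BA$, we get $\|f-p_0\|\le\sqrt BA|I_V|^r$. Entry $b$ of $\mathcal H_S(f-p_0)$ equals $\int_{I_V}\omega(z_b,t)(Hf^{(r)}(t))_b\,dt$. Minkowski's inequality and~\eqref{eq:op} therefore give
\[
\|\mathcal H_S(f-p_0)\|_2\le|I_V|^{r-1}\int_{I_V}\|Hf^{(r)}(t)\|_2\,dt\le8\sqrt{nB}\,A|I_V|^r .
\]
The vector $\mathcal H_S(\widehat p-p_0)$ is the orthogonal projection of $(v_b)_{b\in S}-\mathcal H_Sp_0$ onto $\mathcal H_S\mathcal P$. Its norm is thus at most $\sqrt n\,(8\sqrt BA|I_V|^r+\nu)$. By~\eqref{eq:low} and $n=(r+2)B$, we have $\|\widehat p-p_0\|\le C(\sqrt BA|I_V|^r+\nu)$. Adding $\|f-p_0\|$ proves (ii).
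\end{proof}

We now fix $\kappa=\max\{4r,\lceil2C_1^2\rceil\}$. Every $B_j$ is an integer that is at least $4r$, so Lemma~\ref{lem:gauss} supplies all the matrices $H^V$.

\begin{lemma}\label{lem:team}
The team size satisfies $n_*\le Ck\,\Gamma(\lambda)$. If a team has fewer than $k$ stragglers, then its root is alive, and every function of its batch is estimated at the anchor of the team with error at most $C\sqrt R\,A_r(n_*/N)^r$.
\end{lemma}
\begin{proof}
\emph{Size.} Since $\bar P_{J-1}\le k$, the definition of $B_J$ gives $k\le P_J\le4rk$. If $J\ge2$, then $R^{(2r-1)^{J-2}}\le\bar P_{J-1}<k$. Hence, for every $J\ge1$,
\begin{equation}\label{eq:J}
(2r-1)^{J-2}\le1+\frac{\ln k}{\ln R}\le\Gamma(\lambda)^{1/\gamma}.
\end{equation}
Raising this to the power $\gamma$ gives $(r+2)^{J-2}\le\Gamma(\lambda)$. So $n_*\le4r(r+2)^2k\,\Gamma(\lambda)$.

\emph{Stragglers.} By induction from the leaves, a dead run at depth $j$ contains at least $P_J/P_j$ stragglers. A dead root would contain at least $P_J\ge k$ of them, so the root is alive.

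\emph{Error.} Let $e_j$ be the largest error of an estimate at a live run of depth $j$, so that $e_J=0$. Consider a live run $V$ at depth $j-1$. Its interval has length at most $\pi n_*/(NP_{j-1})$. By~\eqref{eq:down} and Lemma~\ref{lem:gauss}(i), the functions in its array have $r$-th derivatives bounded by $C_1^{j-1}P_{j-1}A_r$. Fewer than $B_j$ of its children are dead, so Lemma~\ref{lem:gauss}(ii) applies to~\eqref{eq:ls} with $\nu=e_j$. Thus
\[
e_{j-1}\le C_1^{j}\sqrt{B_j}\,P_{j-1}^{1-r}A_r(\pi n_*/N)^r+C_1e_j .
\]
Iterating from $j=1$ to $J$ yields
\begin{equation}\label{eq:e0}
e_0\le A_r(\pi n_*/N)^r\sum_{j=1}^JC_1^{2j}\sqrt{B_j}\,P_{j-1}^{1-r}+C_1^Je_J .
\end{equation}

For all $j\le J$ we have $P_{j-1}=\bar P_{j-1}$ and $B_j\le\bar P_j/\bar P_{j-1}$. For $j=J$, the inequality holds because the ratio is an integer that is at least $4r$ and at least $k/\bar P_{J-1}$. Therefore $\sqrt{B_1}\le\sqrt{\kappa R}$, and for $j\ge2$,
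\[
\sqrt{B_j}\,P_{j-1}^{1-r}\le
\frac{\kappa^{1/2}R^{(r-1)(2r-1)^{j-2}}}{\kappa^{(r-1)(j-1)}R^{(r-1)(2r-1)^{j-2}}}\le\kappa^{3/2-j},
\]
where we used $r\ge2$. The sum in~\eqref{eq:e0} is consequently at most
\[
\kappa^{3/2}\sqrt R\sum_{j\ge1}(C_1^2/\kappa)^j\le\kappa^{3/2}\sqrt R .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $W=W(\lambda)$. Since $k\le\lambda$ and $k\le\sigma$,
\[
R\le(2r+1)W/k\le mg\le4(2r+1)W/k .
\]
By Lemma~\ref{lem:team}, we can choose $C_0$ so that $mgn_*\le C_0W\Gamma(\lambda)\le M$. Each segment of a cell $U$ then has at least $\lfloor|U|/m\rfloor\ge\max\{gn_*,|U|/(2m)\}$ workers. So the teams fit, and the construction is well defined.

We also have $n_*\le M/R$. By Lemma~\ref{lem:team}, a team with fewer than $k$ stragglers has error at most
\begin{equation}\label{eq:teamerr}
CR^{1/2-r}A_r(M/N)^r\le CA_r(M/N)^r .
\end{equation}

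Fix a cell $U$ and a batch. At most $s/k$ of its $m$ teams contain $k$ or more stragglers. This leaves at least $2r\lceil\sigma/k\rceil\ge\max\{2r,m/2\}$ teams, each in a different segment. Lemma~\ref{lem:spread} with $\eta=1/2$ selects $r$ of them whose anchors have Lagrange basis polynomials bounded by $C$ on $I_U$.

The polynomial that interpolates the exact values of $F_\ell$ at these anchors differs from $F_\ell$ on $I_U$ by at most $A_r|I_U|^r/r!$, and $|I_U|\le2\pi M/N$. Replacing the exact values by their estimates changes this polynomial on $I_U$ by at most a constant times~\eqref{eq:teamerr}. Adding the two errors proves the theorem.
\end{proof}

\begin{remark}
The same argument bounds the effect of inexact responses. If each response is perturbed by at most $\nu$, then $e_J\le\nu$ in~\eqref{eq:e0}, and the final error bound grows by at most $CC_1^J\nu$. The masks satisfy $\sum_\ell|Q_{i\ell}|\le4rC_1^Jk$. By~\eqref{eq:J} and~\eqref{eq:Gamma}, $C_1^J\le C(\log_22k)^C$.
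\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Keep the cells, segments, batches, intervals and anchors, but use teams of $n_*=2k-1$ workers. Move the evaluation points of all workers in a team to its anchor. Give its $t$-th worker the masks $(1,t,\dots,t^{k-1})$ on the batch, padded with zero functions if necessary. Any $k$ responses form an invertible Vandermonde system. A team with fewer than $k$ stragglers therefore yields the exact values at its anchor. Since $mgn_*\le8(2r+1)W(\lambda)$, the proof of Theorem~\ref{thm:upper} applies with zero in place of~\eqref{eq:teamerr}, once $C_0\ge8(2r+1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
We first find one dataset for which the $F_\ell$ can be prescribed freely. The polynomial
\[
w(z)=\sum_{j=1}^K(-1)^j\prod_{i\ne j}(z-\alpha_i)
\]
has no real zeros~\cite{berrut}. We have $\phi_j(z)=w(\alpha_j)l_j(z)/w(z)$, where $l_j$ is the Lagrange basis polynomial for $\alpha_j$. Let the first two entries of $\mathbf X_j$ be $1/w(\alpha_j)$ and $\alpha_j/w(\alpha_j)$. Since $K\ge2$, the first two entries of $\mathbf u(z)$ are $1/w(z)$ and $z/w(z)$.

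Let $\zeta$ be a smooth function that vanishes near $0$ and equals $1$ on $\{1/w(z):z\in[-1,1]\}$. For any smooth $F_\ell$ on $\mathbb R$, define $\psi_\ell(\mathbf X)=\zeta(x_1)F_\ell(x_2/x_1)$, where $x_1,x_2$ are the first two entries of $\mathbf X$, and let $\psi_\ell(\mathbf X)=0$ when $x_1=0$. Then $\psi_\ell$ is smooth and $\psi_\ell\circ\mathbf u=F_\ell$ on $[-1,1]$.

Next, fix a smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-\frac32,\frac32)$. Let $z_0$ be the center of $I$, and put
\[
\Phi(z)=c\,h^r\chi\big((z-z_0)/h\big),\qquad c=1\big/\max_{0\le q\le r}\|\chi^{(q)}\|_\infty .
\]
Then $\Phi=ch^r$ on $I$, and $\|\Phi^{(q)}\|_\infty\le1$ for $0\le q\le r$.

Let $\mathcal L$ index the $\lambda$ groups in the statement, and let $Z$ be the set of workers whose evaluation points lie in the tripled interval. We claim that there is a vector $v\in\mathbb R^L$, supported on $\mathcal L$, such that $\|v\|_\infty=1$ and $\sum_\ell Q_{i\ell}v_\ell\ne0$ for at most $s$ workers $i\in Z$. Since $|Z|<W(\lambda)$, one of three cases holds.
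\begin{itemize}
\item If $|Z|<\sigma$, take the coordinate vector of any $\ell\in\mathcal L$.
\item If $|Z|<\lambda$, take a normalized vector in the kernel of $(Q_{i\ell})_{i\in Z,\,\ell\in\mathcal L}$.
\item If $|Z|<\lambda\sigma/d$, this matrix has fewer than $\lambda\sigma$ nonzero entries. Some column $\ell$ has at most $s$ of them, and we take its coordinate vector.
\end{itemize}

Let the exceptional workers be the stragglers, and consider the two instances $F_\ell=v_\ell\Phi$ and $F_\ell=-v_\ell\Phi$. Both have $A_0,\dots,A_r\le1$ and the same data, and in both every received response is zero. The decoder therefore returns the same estimates for the two instances. Choose $\ell$ with $|v_\ell|=1$ and $j\in G_\ell$ with $\alpha_j\in I$. The two desired values at $\mathbf X_j$ are $ch^r$ and $-ch^r$, so the error is at least $ch^r$ in one of the instances.\qed

\begin{thebibliography}{17}
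\bibitem{lcc} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019, pp. 1215--1225.
\bibitem{bacc} T. Jahani-Nezhad and M. A. Maddah-Ali, ``Berrut approximated coded computing: Straggler resistance beyond polynomial computing,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 45, no. 1, pp. 111--122, 2023.
\bibitem{letcc} P. Moradi, B. Tahmasebi, and M. A. Maddah-Ali, ``Coded computing for resilient distributed computing: A learning-theoretic framework,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{gcc} P. Moradi, B. Tahmasebi, and M. A. Maddah-Ali, ``Learning-theoretic foundation for general coded computing: The straggler setting,'' arXiv:2608.28910, 2026.
\bibitem{bscc} R. Borah, J. Harshan, and V. Lalitha, ``Basis-spline assisted coded computing: Strategies and error bounds,'' arXiv:2601.10616, 2026.
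\bibitem{kkk} W. Kim, S. Kruglik, and H. M. Kiah, ``Verifiable coded computation of multiple functions,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 19, pp. 8009--8022, 2024.
\bibitem{src} R. Borah, W. Kim, J. Harshan, S. Kruglik, and H. M. Kiah, ``Multiple-function approximated coded computing: Constructions and error bounds,'' arXiv:2610.16549, 2026.
\bibitem{forney} G. D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{fm} M. Fickus and D. G. Mixon, ``Numerically erasure-robust frames,'' \emph{Linear Algebra Appl.}, vol. 437, no. 6, pp. 1394--1407, 2012.
\bibitem{wang} Y. Wang, ``Random matrices and erasure robust frames,'' arXiv:1403.5969, 2014.
\bibitem{ar} A. Ahmed and J. Romberg, ``Compressive multiplexing of correlated signals,'' arXiv:1308.5146, 2013.
\bibitem{mr} C. A. Micchelli and T. J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977, pp. 1--54.
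\bibitem{gc} R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017, pp. 3368--3376.
\bibitem{bos} L. Bos, S. De Marchi, K. Hormann, and J. Sidon, ``Bounding the Lebesgue constant for Berrut's rational interpolant at general nodes,'' \emph{J. Approx. Theory}, vol. 169, pp. 7--22, 2013.
\bibitem{berrut} J.-P. Berrut, ``Rational functions for guaranteed and experimentally well-conditioned global interpolation,'' \emph{Comput. Math. Appl.}, vol. 15, no. 1, pp. 1--16, 1988.
\bibitem{fh} M. S. Floater and K. Hormann, ``Barycentric rational interpolation with no poles and high rates of approximation,'' \emph{Numer. Math.}, vol. 107, pp. 315--331, 2007.
\bibitem{ver} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge Univ. Press, 2012, pp. 210--268.
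\end{thebibliography}
\end{document}
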